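# The Cost of a Small Eigengap in Transductive Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study transductive regression with a bounded kernel, when the target has bounded RKHS norm and lies in the top-$r$ eigenspace of the kernel operator of an unknown input distribution. The learner sees $n$ independent inputs, of which $m$ are labeled with Gaussian noise of variance $\sigma^2$. The local-complexity bound for this model grows as $\Delta^{-2}$, where $\Delta$ is the eigengap. We determine how far this can be improved.

Normalize the kernel and the target, and assume $r\Delta\le1/8$. We find the minimax expected test loss, in the worst case over kernels, for all $m,n,\sigma$, up to universal constants and the constant in one exponential term. For $\sigma=1$ and $n\asymp m$ it is

$$\min\left\{\frac1{\sqrt m},\ \frac{r+\Delta^{-2/3}}{m}\right\}.$$

If the eigenvalues are $\mathcal O(j^{-p})$ with $p>1$, and $\sigma\ge1$, the sharp exponent is $2/(2p+1)$ in place of $2/3$. It is attained without knowing $r$, $\Delta$ or $p$.

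Without a decay assumption, we also find the best approximation error of $k$ features learned from unlabeled data, for $2r\le k\le(n-m)/128$. The corresponding lower bound shows that the factor $\Delta^{-2}$ is real for rank-one truncation. That method can have constant worst-case loss where the minimax loss is $n^{-2/3}$.

## 1 Introduction

In transductive learning the test inputs are available during training. A common way to use them is to compute the leading eigenvectors of the full-sample kernel matrix and regress the labels on these eigenvectors.

Yang [1, Theorem 3.10] analyzes this method, called LR-TNKR, when the target is spanned by the first $r$ population eigenfunctions. Let $u=n-m$ be the test size and $\Delta$ the gap after the $r$-th eigenvalue. For fixed noise and confidence, $m\ge Cn$ and $n$ large enough, the bound stated there has order

$$\frac r{\min\{m,u\}}+\frac{\widehat\lambda_{r+1}}{n\Delta^2}.\tag{1}$$

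The second term comes from estimating the eigenspace. We ask whether prediction has to pay this price, and what the smallest possible price is.

The answer comes from a constraint on the spectrum. The directions most easily confused with the target have eigenvalues close to $\lambda_r$. Since the trace is at most one, there can be $k$ of them only if their eigenvalues are at most $1/k$. Discarding them then costs about $1/(nk^2\Delta^2)$, and learning them from labels costs about $\sigma^2k/m$. We prove that no estimator beats the balance of these two costs, and that the balance is attainable up to the other terms listed below.

### 1.1 Summary of Main Results

Put $s=\sigma^2/m$. The kernel diagonal and the target norm are at most one, and $\Delta$ is at most a constant multiple of its largest feasible value (Section 2). Upper bounds hold for every such kernel and are in expectation. Lower bounds hold for the linear kernel; other kernels may be easier.

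1. **The minimax rate (Theorem 3.3).** For every $m,u\ge1$ and $\sigma\ge0$, the rate is

$$\min\left\{1,\ \sqrt s,\ rs+\sqrt{\frac s{n\Delta}}+\Big(\frac{s^2}{n\Delta^2}\Big)^{1/3}\right\}+\frac1m\min\left\{1,\ \frac1{n\Delta}+e^{-cm\Delta}\right\}.$$

   Here $c=1/4$ in the upper bound and $c=2$ in the lower bound. There are no logarithmic factors, and the test size enters only through $n$.

2. **Eigenvalue decay and adaptation (Theorem 3.4).** For $\sigma\ge1$ we obtain the sharp rate under polynomial decay. One estimator attains it for all ranks, gaps and decay exponents.

3. **The best unsupervised features (Theorems 3.1 and 3.2).** For $2r\le k\le u/128$ and no decay assumption, the top $k$ empirical eigenfunctions are minimax optimal among all $k$-dimensional spaces chosen without labels. The lower bound also covers $r\le k<2r$, and hence LR-TNKR.

**Comparison with earlier bounds.** The transductive kernel bounds of [2, 3], including the most recent one [3, Theorem 5.2], depend on the spectrum and do not use the position of the target. Under decay $j^{-p}$, the latter gives $\min\{m,u\}^{-p/(p+1)}$, with the classical inductive exponent [4]. For $\sigma=1$, $u\asymp m$ and fixed $r$, our rate is of smaller order exactly when $\Delta\gg m^{-(2p+1)/(2p+2)}$. This includes gaps far below $n^{-1/2}$.

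The semi-supervised analyses [5, 6] estimate the eigenspace at the cut-off, as [1] does, and so depend on the gap there. Upper bounds for regression on principal components are also given in [7, 8, 9]. In particular, [7] obtains parametric rates for finite-dimensional targets, with constants depending on $\lambda_r$. The best number of components is studied in a high-dimensional asymptotic model in [10]. Minimax bounds for estimating the eigenspace itself have the factor $\Delta^{-2}$ [11]. We know of no earlier minimax lower bound for prediction in the present model.

**Techniques from earlier work.** Keeping more directions than the target rank is standard in numerical linear algebra [12]. Lemma B.1 uses the integral solution of Sylvester's equation [13, Section VII.2]. Lemma A.1 adapts the leave-one-out argument of Mourtada and Rosasco [14]. The warm start uses the contraction of Kaczmarz iterations [15] and the energy inequality of the LMS filter [16]. Adaptation uses mirror averaging [17], and the lower bounds use Assouad's method [18]. Our contribution is the hard family of Section B.2, the perturbation bound that matches it, and the resulting rates. No result of [1] is used in the proofs.

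### 1.2 Notations

We write $\|\cdot\|$ for the RKHS norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. For an orthogonal projection $Q$, we put $Q^\perp=I-Q$. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the decay exponent $p$, so they are universal when $p=1$. Total variation distance and Kullback–Leibler divergence are denoted by TV and KL.

## 2 Problem Setup

Let $K$ be a measurable kernel with separable RKHS $\mathcal H$ and $K(x,x)\le1$. The inputs $x_1,\dots,x_n$ are i.i.d. from an unknown law $P$, and

$$y_i=f^*(x_i)+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2)\ \text{independently}.$$

Let $\pi$ be an independent uniform permutation of $[n]$. The learner sees all inputs, and the labels of $\pi(1),\dots,\pi(m)$ in this order. The test loss is

$$\mathcal U(g)=\frac1u\sum_{i>m}\big(g(x_{\pi(i)})-f^*(x_{\pi(i)})\big)^2 .$$

Put $\phi_i=K(\cdot,x_i)$, $T=\mathbb E[\phi_1\otimes\phi_1]$ and $\widehat T=n^{-1}\sum_i\phi_i\otimes\phi_i$. The eigenvalues of $T$ and $\widehat T$, in nonincreasing order and padded with zeros, are $\lambda_j$ and $\widehat\lambda_j$. Both operators have trace at most one.

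**Assumption 1 (Target and gap).** We have $\lambda_r-\lambda_{r+1}\ge\Delta>0$. The target $f^*$ lies in the span of the first $r$ eigenvectors of $T$, and $\|f^*\|\le1$.

**Assumption 2 (Decay).** For a given $p\ge1$, we have $\sum_{j\ge k}\lambda_j\le k^{1-p}$ for all $k\ge1$.

Assumption 2 always holds for $p=1$. For $p>1$ it is, up to constants, the condition $\lambda_j\lesssim j^{-p}$. Let $\mathcal M_p$ be the set of pairs $(P,f^*)$ satisfying both assumptions, and define

$$\mathcal R_p(K)=\inf_{\widehat f}\ \sup_{(P,f^*)\in\mathcal M_p}\mathbb E\,\mathcal U(\widehat f).$$

Estimators may be randomized. The two assumptions force $r^p\Delta\lesssim1$. Throughout we assume

$$(2r)^p\Delta\le1/4,\tag{2}$$

which reads $r\Delta\le1/8$ when $p=1$.

For general bounds $K(x,x)\le\tau^2$ and $\|f^*\|\le\mu$, apply our results to $K/\tau^2$ and $y_i/(\mu\tau)$, and multiply the loss by $\mu^2\tau^2$. We write $K_{\rm lin}$ for the linear kernel on the unit ball of $\ell^2$.

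### 2.1 The Estimators

Let $Q_k$ project onto the first $k$ eigenvectors of $\widehat T$, omitting those with eigenvalue zero. Ties are broken using the inputs only.

Given a projection $Q$, a number $b\ge0$ and a set $S$ of $\ell$ labeled indices, the *two-penalty ridge estimator* minimizes

$$\sum_{i\in S}(y_i-g(x_i))^2+\|Qg\|^2+\beta\|Q^\perp g\|^2,\qquad\beta=\max\{1,(\ell+1)b\}.\tag{3}$$

At low noise we add a warm start.

**Algorithm 1** (input: $k$ and $\Delta$).

1. Let $W$ project onto the eigenvectors retained by $Q_k$ whose eigenvalues exceed $\Delta/2$. Put $z_i=W\phi_i$ and $N=\lfloor m/2\rfloor$.
2. Generate indices $I_1,\dots,I_N$ as follows. If $j$ distinct indices have been used so far, repeat a uniformly chosen one of them with probability $j/n$. Otherwise take $\pi(j+1)$.
3. Set $f_0=0$ and $f_t=f_{t-1}+(y_{I_t}-\langle f_{t-1},z_{I_t}\rangle)z_{I_t}$ for $t\le N$.
4. Apply (3), with $Q=W$ and $b=1/k$, to the residuals $y_i-f_N(x_i)$ at $\pi(N+1),\dots,\pi(m)$. Return the result plus $f_N$.

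By step 2, the $I_t$ are i.i.d. uniform on $[n]$ and independent of the inputs and the noise.

### 2.2 Basic Definitions

With $s=\sigma^2/m$, define

$$\zeta_k=\min\Big\{1,\ \frac1{n\Delta}+\frac1{nk^p\Delta^2}\Big\},\qquad B=rs+\sqrt{\frac s{n\Delta}}+\Big(\frac{s^2}{n\Delta^2}\Big)^{1/3},$$

$$\Psi=\min\{1,\sqrt s,B\},\qquad\Gamma(c)=\frac1m\min\Big\{1,\ \frac1{n\Delta}+e^{-cm\Delta}\Big\}.$$

## 3 Detailed Technical Results

### 3.1 A Perturbation Inequality for Enlarged Eigenspaces

**Theorem 3.1.** For every kernel, every $(P,f^*)\in\mathcal M_p$ and every $k\ge2r$,

$$\mathbb E\|Q_k^\perp f^*\|^2\lesssim\zeta_k .$$

The corresponding bound at rank $r$ in [1, Theorem 3.5] has order $1/(n\Delta^2)$. Enlarging the rank divides this by $k^p$, until it reaches $1/(n\Delta)$. No gap is needed at index $k$.

### 3.2 The Best Features from Unlabeled Data

A *$k$-feature rule* chooses a linear space $V$ of functions with $\dim V\le k$. It may use the inputs, the split and independent randomness, but no labels.

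**Theorem 3.2.** Let $p=1$.

(a) For every kernel, every $(P,f^*)\in\mathcal M_1$ and every $k\ge2r$, we have $\mathbb E\,\mathcal U(Q_kf^*)\lesssim\zeta_k/k$.

(b) Let $K=K_{\rm lin}$ and $r\le k\le u/128$. For every $k$-feature rule there is $(P,f^*)\in\mathcal M_1$ with

$$\mathbb E\min_{g\in V}\mathcal U(g)\gtrsim\zeta_k/k .$$

### 3.3 The Minimax Rate at Every Noise Level

**Theorem 3.3.** Let $p=1$, $m,u\ge1$ and $\sigma\ge0$. Then

$$\Psi+\Gamma(2)\ \lesssim\ \mathcal R_1(K_{\rm lin})\ \le\ \sup_K\mathcal R_1(K)\ \lesssim\ \Psi+\Gamma(1/4).$$

Moreover, for $K_{\rm lin}$, every estimator has an instance in $\mathcal M_1$ on which, with probability at least $1/64$,

$$\mathcal U(\widehat f)\gtrsim\Psi+\frac1m\min\Big\{1,\frac1{n\Delta}\Big\}.\tag{4}$$

The exponential term can be dropped from both bounds if $m\Delta\ge4\log(n\Delta)$. It can also be dropped under the assumption $m\ge Cn$ of [1], with constants depending on $C$. In particular, for $\sigma=0$ and $n\asymp m$ the rate is $\min\{1/m,\,1/(m^2\Delta)\}$.

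The quantity $B$ has the order $rs$ of regression on a known $r$-dimensional space exactly when

$$n\gtrsim\frac{m}{\sigma^2r^3\Delta^2}.$$

Below this threshold, additional unlabeled points reduce the gap term only as $n^{-1/3}$.

### 3.4 Polynomial Decay and Adaptation

**Theorem 3.4.** Let $p\ge1$ and $\sigma\ge1$, and put

$$\Psi_p=\min\left\{1,\ s^{\frac p{p+1}},\ rs+s\,(sn\Delta^2)^{-\frac1{2p+1}}\right\}.$$

Then $\mathcal R_p(K_{\rm lin})\gtrsim\Psi_p$. Conversely, for every kernel there is an estimator that does not depend on $r$, $\Delta$ or $p$ and satisfies $\mathbb E\,\mathcal U(\widehat f)\lesssim\Psi_p$ on $\mathcal M_p$.

For $\sigma=1$ and $n\asymp m$, the rate is

$$\min\Big\{m^{-p/(p+1)},\ \frac{r+\Delta^{-2/(2p+1)}}m\Big\}.$$

We do not know whether adaptation is possible at all noise levels.

### 3.5 Application to Low-Rank Transductive Regression

**Corollary 3.5.** Let $K=K_{\rm lin}$, $p=r=\sigma=1$, $u=m\ge128$ and $n^{-3/4}\le\Delta\le1/8$.

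(a) The minimax expected loss has order $\Delta^{-2/3}/n$.

(b) LR-TNKR, which uses rank $r=1$, has worst-case expected loss $\gtrsim\min\{1,\Delta^{-2}/n\}$.

(c) Suppose an estimator predicts from the space of a $k$-feature rule and has worst-case expected loss at most $A\Delta^{-2/3}/n$. Then $k\ge c_A\Delta^{-2/3}$, where $c_A>0$ depends only on $A$.

*Proof.* Part (a) follows from Theorem 3.4, and part (b) from Theorem 3.2(b) with $k=1$. For (c), either $k>u/128$, which suffices, or Theorem 3.2(b) gives

$$\min\Big\{\frac1k,\frac1{nk^2\Delta^2}\Big\}\lesssim \frac{A\Delta^{-2/3}}n .$$

Since $n\Delta^{2/3}\ge\Delta^{-2/3}$, either branch of the minimum gives the claim. □

Thus the factor $\Delta^{-2}$ in (1) is correct for that algorithm, but another algorithm avoids it. At $\Delta=n^{-1/2}$, the two worst-case losses have orders $1$ and $n^{-2/3}$.

**Remark 3.6.** The setting of [1] has a continuous, strictly positive definite kernel on a compact set, and distinct inputs. The lower bounds of Theorems 3.2 and 3.3 also hold for such a kernel and atomless $P$, provided $r\Delta\le1/24$ and $\Gamma(2)$ is replaced by $\Gamma(6)$. This is proved in Section B.6.

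## A Mathematical Tools

We use two standard facts [18, Chapter 2]. Pinsker's inequality states that ${\rm TV}\le\sqrt{{\rm KL}/2}$. The two error probabilities of any test between two laws sum to at least $1-{\rm TV}$.

**Lemma A.1 (Two-penalty ridge).** Let $Q$ and $b$ be determined by the inputs, with $\operatorname{rank}Q\le k$ and $\operatorname{tr}(Q^\perp\widehat T)\le kb$. Let $S$ consist of $\ell$ consecutive labeled entries of $\pi$. Let $g\in\mathcal H$ depend only on the inputs, the earlier entries and their labels, independent randomness, and $f^*$. Let $\widehat g$ solve (3) for the responses $g(x_i)+\varepsilon_i$. Then at each test position,

$$\mathbb E(\widehat g-g)^2(x)\le\frac{\mathbb E\|g\|^2}{\ell+1}+\mathbb E\big[b\|Q^\perp g\|^2\big]+\frac{4\sigma^2k}{\ell+1}.$$

*Proof.* Let $J$ be $S$ together with the test index. Given the inputs, $g$ and $J$, the test index is uniform on $J$. Put

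$$\Lambda=Q+\beta Q^\perp,\quad A=\sum_{i\in J}\phi_i\otimes\phi_i,\quad G=(\Lambda+A)^{-1},\quad G_i=(\Lambda+A-\phi_i\otimes\phi_i)^{-1}.$$

Since $\Lambda\succeq I$, we have $q_i:=\langle\phi_i,G_i\phi_i\rangle\le1$. The Sherman–Morrison formula gives $G_i\phi_i=(1+q_i)G\phi_i$. Write $F=\Lambda^{-1/2}A\Lambda^{-1/2}$.

If $i$ is the test index, the bias is $-\langle\Lambda g,G_i\phi_i\rangle$. Since $F(I+F)^{-2}\preceq I/4$, the squared biases sum over $i\in J$ to at most

$$4\langle\Lambda g,GAG\Lambda g\rangle\le\langle g,\Lambda g\rangle\le\|g\|^2+(\ell+1)b\|Q^\perp g\|^2 .$$

The variance at $i$ is at most $\sigma^2q_i\le2\sigma^2\langle\phi_i,G\phi_i\rangle$. Splitting the trace between $Q$ and $Q^\perp$ gives

$$\sum_{i\in J}\langle\phi_i,G\phi_i\rangle=\operatorname{tr}\big(F(I+F)^{-1}\big)\le k+\beta^{-1}\operatorname{tr}(Q^\perp A).$$

Given the inputs alone, $J$ is a uniform subset of $[n]$. So the last term has conditional expectation $(\ell+1)\beta^{-1}\operatorname{tr}(Q^\perp\widehat T)\le k$. Dividing both sums by $\ell+1$ completes the proof. □

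## B Proofs

### B.1 The Perturbation Inequality

**Lemma B.1.** Let $0\le\nu<\lambda_r$, and let $\widehat\Pi_\nu$ be the spectral projection of $\widehat T$ for $[0,\nu]$. Under Assumption 1,

$$\mathbb E\|\widehat\Pi_\nu f^*\|^2\le\frac{4\lambda_r}{n(\lambda_r-\nu)^2}.$$

*Proof.* Put $\gamma=\lambda_r-\nu$ and $g_t=e^{-t(T-\nu)}f^*$, so that $\|g_t\|\le e^{-t\gamma}$. The operator $e^{-t(\nu-\widehat T)}\widehat\Pi_\nu$ is a contraction, and

$$\frac d{dt}\Big(e^{-t(\nu-\widehat T)}\widehat\Pi_\nu g_t\Big)=e^{-t(\nu-\widehat T)}\widehat\Pi_\nu(\widehat T-T)g_t .$$

Integrating gives $\|\widehat\Pi_\nu f^*\|\le\int_0^\infty\|(\widehat T-T)g_t\|\,dt$.

The vector $g_t$ is deterministic. Independence of the inputs therefore gives

$$\mathbb E\|(\widehat T-T)g_t\|^2\le\frac{\langle g_t,Tg_t\rangle}n\le\frac1n\sup_{v\ge0}(\lambda_r+v)e^{-2t(\gamma+v)}\le\frac1n\Big(\lambda_r+\frac1{2et}\Big)e^{-2t\gamma}.$$

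By Minkowski's inequality and $\gamma\le\lambda_r$,

$$\big(\mathbb E\|\widehat\Pi_\nu f^*\|^2\big)^{1/2}\le\frac1{\sqrt n}\Big(\frac{\sqrt{\lambda_r}}\gamma+\sqrt{\frac\pi{2e\gamma}}\Big)\le\frac{2\sqrt{\lambda_r}}{\gamma\sqrt n}.\qquad\square$$

**Proof of Theorem 3.1.** Put

$$l=\lfloor k/2\rfloor\ge r,\qquad\gamma=\frac{\lambda_r-\lambda_{l+1}}2\ge\frac\Delta2,\qquad\nu=\lambda_{l+1}+\gamma .$$

Let $\Pi$ project onto the first $l$ eigenvectors of $T$. If $\widehat\lambda_{k+1}\le\nu$, then $Q_k^\perp\preceq\widehat\Pi_\nu$.

Suppose instead that $\widehat\lambda_{k+1}>\nu$. The span of the first $k+1$ eigenvectors of $\widehat T$ meets the range of $\Pi^\perp$ in dimension at least $k+1-l>l$. Every unit vector $v$ in the intersection has $\langle v,(\widehat T-T)v\rangle>\gamma$. Hence $\|\Pi^\perp(\widehat T-T)\Pi^\perp\|_{\rm HS}^2>l\gamma^2$. On the other hand,

$$\mathbb E\|\Pi^\perp(\widehat T-T)\Pi^\perp\|_{\rm HS}^2\le\frac{\mathbb E\|\Pi^\perp\phi_1\|^4}n\le\frac1n\sum_{j>l}\lambda_j\le\frac{l^{1-p}}n .$$

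By Markov's inequality, this case has probability at most $l^{-p}/(n\gamma^2)$.

Combining the two cases with Lemma B.1 and $\lambda_r=\lambda_{l+1}+2\gamma$, we get

$$\mathbb E\|Q_k^\perp f^*\|^2\le\frac8{n\gamma}+\frac{4\lambda_{l+1}+l^{-p}}{n\gamma^2}.$$

With $i=\lceil(l+1)/2\rceil$, we have $i\lambda_{l+1}\le\sum_{j\ge i}\lambda_j\le i^{1-p}$. Both $i$ and $l$ are at least $k/4$, so the last numerator is $\lesssim k^{-p}$. The trivial bound $\|Q_k^\perp f^*\|\le1$ finishes the proof. □

### B.2 The Hard Family

In this subsection $K=K_{\rm lin}$. For an integer $d\ge1$, put

$$w=\tfrac12(2d)^{1-p},\qquad a=\frac w{2d}=\tfrac12(2d)^{-p},\qquad \omega_d=\begin{cases}d^{-p},&d\le r,\\ d^{-p}\zeta_d,&d>r.\end{cases}$$

Call $d$ *admissible* if $d\le r$, or if both $\Delta\le(d-1)a$ and $na\ge1/4$. When $p=1$, we have $w=1/2$ and every $d\le n$ is admissible.

For admissible $d$ we build instances $(P_\theta,f_\theta)$ indexed by $\theta\in\{\pm1\}^d$, with an amplitude $h$. Each instance has $d$ disjoint *blocks* of inputs, each of probability $2a$. Changing $\theta_j$ changes the target by $\pm2h$ on block $j$, and leaves it unchanged on the rest of the support. Probability not assigned below is placed at the origin.

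**Case $d\le r$.** Give $e_1,\dots,e_d$ probability $2a$ each, and $e_{d+1},\dots,e_r$ probability $\Delta$ each. Block $j$ is $\{e_j\}$. Let $f_\theta=h\sum_{j\le d}\theta_je_j$, with $h^2\le1/d$.

By (2), $2a\ge\Delta$, and $\lambda_{r+1}=0$, so Assumption 1 holds. The tail sums from index $k$ are at most $w+r\Delta$ for $k\le d$, and at most $r\Delta$ for $d<k\le r$. Assumption 2 thus follows from (2). In this case we set $\eta=0$.

**Case $d>r$.** Take orthonormal vectors $e_0,e_1,\dots,e_d,e'_1,\dots,e'_{r-1}$. Define positive numbers $\rho,\alpha,\eta$ by

$$\rho^2=\frac1{100}\min\Big\{1,\frac{a+\Delta}{n\Delta^2}\Big\},\qquad w\alpha^2=a+\Delta(1-\rho^2),\qquad\eta=\frac{\Delta\rho}{\sqrt{2d}\,a\alpha}.$$

Then $\rho^2\asymp\zeta_d$. Admissibility gives $\alpha^2\le1/2$. Since $w\alpha^2\ge(a+\Delta)/2$,

$$\eta^2=\frac{\Delta^2\rho^2}{aw\alpha^2}\le\frac1{50na}<\frac14.\tag{5}$$

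Block $j$ consists of the two points

$$\alpha e_0+\frac\chi{\sqrt2}e_j,\qquad\chi=\pm1,\qquad\text{with probabilities }a(1+\chi\theta_j\eta).$$

Give each $e'_i$ probability $a+\Delta$. All these points lie in the unit ball, and their total probability is at most $1/2+1/4+1/8$.

We now compute the spectrum. Put $e_\theta=d^{-1/2}\sum_j\theta_je_j$. In the basis $(e_0,e_\theta)$, the operator $T$ acts as

$$\begin{pmatrix}a+\Delta(1-\rho^2)&\Delta\rho\\ \Delta\rho&a\end{pmatrix}.$$

This matrix has eigenvalues $a+\Delta$ and $a-\Delta\rho^2$, and its top eigenvector is $e_0+\rho e_\theta$. On the remaining $d-1$ dimensions of $\operatorname{span}(e_1,\dots,e_d)$, $T$ equals $aI$. Each $e'_i$ has eigenvalue $a+\Delta$. Hence

$$\lambda_1=\dots=\lambda_r=a+\Delta,\qquad\lambda_{r+1}=a .$$

The tail sums from index $k$ are at most $w+r\Delta$ for $k\le r$, and at most $w$ for $r<k\le2d$. They vanish for $k>2d$. So Assumption 2 holds. Finally, let

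$$f_\theta=\frac{h\sqrt{2d}}\rho\,(e_0+\rho e_\theta),\qquad h^2\le\frac{\rho^2}{4d}.$$

Then $\|f_\theta\|\le1$, so Assumption 1 holds. At the point $(j,\chi)$, the value of $f_\theta$ is $h\chi\theta_j$ plus a constant that does not depend on $\theta$.

In both cases, the largest allowed amplitude satisfies $wh^2\asymp\omega_d$. Moreover, if $\theta$ and $\theta'$ differ in one coordinate, then (5) gives

$${\rm KL}(P_\theta^{\otimes n},P_{\theta'}^{\otimes n})=2na\,\eta\log\frac{1+\eta}{1-\eta}\le6na\eta^2\le\frac3{25}.\tag{6}$$

By Pinsker's inequality, the laws of the inputs are within total variation distance $1/4$.

**Lemma B.2.** For admissible $d$, we have $\mathcal R_p(K_{\rm lin})\gtrsim\min\{\omega_d,ds\}$. If $p=1$, then also $\mathcal R_1(K_{\rm lin})\gtrsim\omega_m$. For $p=1$, every estimator incurs each of these losses, up to a constant, with probability at least $1/64$ on some instance.

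*Proof.* Condition on the split. Fix a test index $i$, and neighbors $\theta,\theta'$ differing in coordinate $j$. We first choose $h$ so that the laws of all observed data other than $x_i$ are within total variation distance $3/4$.

For the first bound, assume $s>0$ and take the largest allowed $h$ with $wh^2\le ds/8$. The labels add

$$m\cdot2a\cdot\frac{2h^2}{\sigma^2}=\frac{2wh^2}{ds}\le\frac14$$

to the divergence (6). Pinsker's inequality then suffices.

For the second bound, take $d=m$ and the largest allowed $h$. Couple the inputs so that they agree with probability at least $3/4$, and use the same noise. When the inputs agree, so do the labels, unless a labeled point lies in block $j$. That has probability at most $2am=1/2$.

Now condition on $x_i=z$, where $z$ is in block $j$. The two targets differ by $2h$ at $z$. So the probabilities of an error of at least $h$, under $\theta$ and under $\theta'$, sum to at least $1/4$. Also,

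$$\sum_{z\in\text{block }j}\min\{P_\theta(z),P_{\theta'}(z)\}=2a(1-\eta)\ge a .$$

Averaging over uniform $\theta$ and summing over $j$ gives

$$\Pr\big[|\widehat f(x_i)-f_\theta(x_i)|\ge h\big]\ge\frac{da}8=\frac w{16}.$$

Hence $\mathbb E\,\mathcal U(\widehat f)\ge wh^2/16$.

If $p=1$, the fraction of test points with error at least $h$ has mean at least $1/32$. It is therefore at least $1/64$ with probability at least $1/64$. Some fixed $\theta$ does at least as badly as the average. □

### B.3 The Best Features

**Proof of Theorem 3.2.** (a) The function $Q_kf^*$ does not depend on the split, and $\widehat\lambda_{k+1}\le1/k$. By Theorem 3.1,

$$\mathbb E\,\mathcal U(Q_kf^*)=\mathbb E\langle Q_k^\perp f^*,\widehat TQ_k^\perp f^*\rangle\lesssim\zeta_k/k .$$

(b) Use the hard family with $d=4k$, the largest allowed $h$, and uniform $\theta$. Then $h^2\gtrsim\zeta_k/k$.

The likelihood of the inputs factorizes over the coordinates of $\theta$, so these coordinates are independent under the posterior. Let $v_j\in[0,1]$ be the posterior variance of $\theta_j$. It is at least twice the posterior error probability for $\theta_j$. By (6) and the testing inequality, $\mathbb Ev_j\ge3/4$.

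Let $\boldsymbol\chi_j\in\mathbb R^u$ record the signs $\chi$ of the test points in block $j$, with zeros elsewhere. These vectors have disjoint supports. The count $M_j=\|\boldsymbol\chi_j\|_2^2$ is binomial with mean $u/(2d)\ge16$. By Chebyshev's inequality, $M_j\ge u/(4d)$ with probability at least $3/4$. Therefore

$$b_j:=v_j\,\mathbf 1\{M_j\ge u/(4d)\}\quad\text{satisfies}\quad\mathbb Eb_j\ge1/2 .$$

Let $H$ be the orthogonal projection of $\mathbb R^u$ onto the restriction of $V$ to the test points. Put $c_j=\|H\boldsymbol\chi_j\|_2^2/M_j$, with $c_j=0$ if $M_j=0$. Then $0\le c_j\le1$ and $\sum_jc_j\le k$.

On the test points, the target equals $h\sum_j\theta_j\boldsymbol\chi_j$ plus a vector that does not depend on $\theta$. Conditionally on the inputs, the split and $V$, the expectation of $\min_{g\in V}\mathcal U(g)$ is thus at least

$$\frac{h^2}u\sum_jv_jM_j(1-c_j)\ge\frac{h^2}{4d}\Big(\sum_jb_j-k\Big).$$

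The expectation of the right side is at least $h^2/16$. □

### B.4 The Minimax Rate at Every Noise Level

Throughout this subsection $p=1$.

**Lemma B.3.** If $m\Delta\ge1$ and $k\ge2r$, the output of Algorithm 1 satisfies

$$\mathbb E\,\mathcal U(\widehat f)\lesssim sk+\frac1{nk\Delta}+\frac1{nk^2\Delta^2}+\Gamma(1/4).$$

*Proof.* We have $W^\perp\preceq Q_k^\perp+\widehat\Pi_{\lambda_r/2}$. Theorem 3.1 and Lemma B.1 give

$$\mathbb E\|W^\perp f^*\|^2\lesssim\zeta_k .\tag{7}$$

Condition on the inputs. On the range of $W$, put $\Sigma=n^{-1}\sum_iz_i\otimes z_i=W\widehat T$, so that $\Sigma\succeq(\Delta/2)I$ there. For the analysis only, let $\bar f$ be the least-squares fit to all $n$ labels in this range. Since $W$ commutes with $\widehat T$,

$$\bar f=Wf^*+\Sigma^{-1}\frac1n\sum_i\varepsilon_iz_i,\qquad\mathbb E\|\bar f-Wf^*\|^2\le\frac{2\sigma^2k}{n\Delta}\le2\sigma^2k .$$

The residuals $\xi_i=y_i-\bar f(x_i)$ satisfy $\sum_i\xi_iz_i=0$. The vector $\xi$ is the vector of values of $W^\perp f^*$ plus an orthogonal projection of the noise. Hence

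$$\mathbb E\xi_i^2\le(W^\perp f^*)(x_i)^2+\sigma^2 .$$

Put $D_t=I-z_{I_t}\otimes z_{I_t}$ and $L_t=D_N\cdots D_{t+1}z_{I_t}$. Unrolling step 3 gives

$$f_N-\bar f=-D_N\cdots D_1\bar f+\sum_{t\le N}\xi_{I_t}L_t .\tag{8}$$

We use two consequences of $\|z_i\|\le1$. First, for fixed $v$ in the range of $W$,

$$\mathbb E\|D_tv\|^2\le\|v\|^2-\langle v,\Sigma v\rangle\le(1-\Delta/2)\|v\|^2 .$$

Second, $D_tWD_t+z_{I_t}\otimes z_{I_t}\preceq W$. By induction, $\sum_tL_t\otimes L_t\preceq W$, and so $\sum_t\|L_t\|^2\le k$ for every sequence of indices.

The first term of (8) therefore has expected squared norm at most $e^{-N\Delta/2}(1+2\sigma^2k)$.

Given the noise, the terms of the sum in (8) are orthogonal in expectation. Indeed, for $t<t'$, the vector $\xi_{I_t}z_{I_t}$ has mean zero and is independent of all later indices. The noise is independent of the indices, so

$$\mathbb E\Big\|\sum_t\xi_{I_t}L_t\Big\|^2\le\sigma^2k+\frac2\Delta\langle W^\perp f^*,\widehat TW^\perp f^*\rangle\le\sigma^2k+\Big(1+\frac2{k\Delta}\Big)\|W^\perp f^*\|^2 .$$

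The last step holds because the eigenvalues of $\widehat T$ outside $W$ are at most $\max\{\Delta/2,1/k\}$.

Let $g=f^*-f_N$. Averaging over the inputs and using (7),

$$\mathbb E\|g\|^2\lesssim\sigma^2k+e^{-m\Delta/4}+\Big(1+\frac1{k\Delta}\Big)\zeta_k,\qquad W^\perp g=W^\perp f^* .$$

Apply Lemma A.1 to step 4, where $\ell\ge m/2$. Since $m\Delta\ge1$, we obtain

$$\mathbb E\,\mathcal U(\widehat f)\lesssim sk+\frac{\zeta_k}k+\frac{\zeta_k}m+\frac{e^{-m\Delta/4}}m .$$

Finally, $\zeta_k/m\le1/(mn\Delta)+1/(nk\Delta)$, and $1/(n\Delta)\le1$. □

**Proof of Theorem 3.3.** *Upper bound.* Apply Lemma A.1 with $Q=Q_k$, $b=1/k$ and all $m$ labels. For every $k\ge1$,

$$\mathcal R_1(K)\lesssim\frac1m+sk+\frac1k\sup_{\mathcal M_1}\mathbb E\|Q_k^\perp f^*\|^2 .\tag{9}$$

If $m\Delta<1$, then $1/m\lesssim\Gamma(1/4)$. So (9) and Theorem 3.1 give the bound of Lemma B.3 in this case too. Choose

$$k=\big\lceil\max\{2r,\ (sn\Delta)^{-1/2},\ (sn\Delta^2)^{-1/3}\}\big\rceil,$$

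letting $k\to\infty$ if $s=0$. This yields $\mathcal R_1(K)\lesssim B+\Gamma(1/4)$.

The zero predictor gives $\mathcal R_1(K)\le1$. For $s\le1$, (9) with $k=\lceil s^{-1/2}\rceil$ gives $\mathcal R_1(K)\lesssim\sqrt s+1/m$.

The extra term $1/m$ is harmless if $m\Delta<1$ or $\sqrt s\ge1/m$. In the remaining case, $r\le1/\Delta\le m$ and $n\Delta\ge1$, so each term of $B$ is at most $\sqrt s$. The bound $B+\Gamma(1/4)$ then suffices.

*Lower bound.* Lemma B.2 gives

$$\mathcal R_1(K_{\rm lin})\gtrsim\omega_m\ge\frac1m\min\Big\{1,\frac1{n\Delta}\Big\}.$$

We next obtain $\Psi$. There is nothing to prove if $s=0$, and if $s>1$ we use $d=1$. Otherwise put

$$k_*=\min\Big\{s^{-1/2},\ \max\{r,(sn\Delta)^{-1/2},(sn\Delta^2)^{-1/3}\}\Big\}\ge1 .$$

Then $sk_*\ge\Psi/3$.

Every integer $d\le k_*$ satisfies $\omega_d\ge sk_*$. Indeed, $1/d\ge sk_*$. If $d>r$, then $k_*$ is at most $(sn\Delta)^{-1/2}$ or at most $(sn\Delta^2)^{-1/3}$. Accordingly, $1/(nd\Delta)\ge sk_*$ or $1/(nd^2\Delta^2)\ge sk_*$.

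If $k_*\ge m$, use the second bound of Lemma B.2. Otherwise use the first with $d=\lfloor k_*\rfloor$. Either way the loss is $\gtrsim\Psi$. The probability statement of Lemma B.2 now proves (4).

For the exponential term, give $e_1$ probability $q=\max\{\Delta,1/(2m)\}\le1/2$. Give $e_2,\dots,e_r$ probability $\Delta$ each, place the rest at the origin, and let $f^*=\pm e_1$. If a test point equals $e_1$ and no labeled point does, its squared error averaged over the two signs is at least one. The expected loss is therefore at least

$$q(1-q)^m\ge qe^{-2mq}\ge\frac{e^{-2m\Delta}}{2em}.\qquad\square$$

### B.5 Polynomial Decay and Adaptation

**Proof of Theorem 3.4.** Note that $s\ge1/m\ge1/n$.

*Lower bound.* If $s>1$, use Lemma B.2 with $d=1$. Otherwise put

$$k_*=\min\big\{s^{-1/(p+1)},\ \max\{r,(sn\Delta^2)^{-1/(2p+1)}\}\big\},\qquad d=\max\{1,\lfloor k_*/4\rfloor\}.$$

Then $k_*/8\le d\le k_*$, $sk_*\ge\Psi_p/2$ and $d^{-p}\ge sk_*$.

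If $d>r$, then $4d\le k_*\le(sn\Delta^2)^{-1/(2p+1)}$. This gives $d^{-2p}/(n\Delta^2)\ge sk_*$. It also gives

$$a\ge k_*^{-p}\ge\max\{\Delta,1/n\},$$

so $d$ is admissible. In both cases $\omega_d\ge sk_*$, and Lemma B.2 applies.

*Candidate estimators.* Let $N=\lfloor m/2\rfloor$. For $j\ge0$ and $k=2^j$, put $\widehat t_k=\sum_{i>k}\widehat\lambda_i$. Let $g_j$ solve (3) on the first $N$ labels with $Q=Q_k$ and $b=\widehat t_k/k$, clipped to $[-1,1]$. Clipping cannot increase the loss.

Let $\Pi$ project onto the first $k$ eigenvectors of $T$. The variational characterization of eigenvalues gives

$$\widehat t_k\le Y:=\frac1n\sum_i\|\Pi^\perp\phi_i\|^2 .$$

Put $t_0=k^{1-p}$. Then $\mathbb EY\le t_0$ and $\operatorname{Var}Y\le t_0/n$. Since $(v-t_0)_+\le v^2/(4t_0)$ for all real $v$, we have $\mathbb E(\widehat t_k-2t_0)_+\le1/(4n)$. Lemma A.1 now gives

$$\mathbb E\,\mathcal U(g_j)\lesssim sk+k^{-p}\,\mathbb E\|Q_k^\perp f^*\|^2 .\tag{10}$$

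*Aggregation.* Let $\kappa=1/(32\sigma^2)$. For $N<t\le m$, let $\bar g_t=\sum_jq_t(j)g_j$, with probability weights

$$q_t(j)\propto2^{-j-1}\exp\Big(-\kappa\sum_{N<i<t}\big(y_{\pi(i)}-g_j(x_{\pi(i)})\big)^2\Big).$$

Let $\widehat f$ be the average of the $\bar g_t$.

At the point $x_{\pi(t)}$, write $\delta_j=g_j-\bar g_t$ and $v=\bar g_t-f^*$, so that $|\delta_j|,|v|\le2$. Define

$$E_t(j)=(y_{\pi(t)}-g_j)^2-(y_{\pi(t)}-\bar g_t)^2=\delta_j^2+2\delta_j(v-\varepsilon_{\pi(t)}).$$

Integrating over this noise variable gives

$$\mathbb E_\varepsilon e^{-\kappa E_t(j)}=\exp\big(-2\kappa\delta_jv-\tfrac{15}{16}\kappa\delta_j^2\big)\le1-2\kappa\delta_jv .$$

Here we used $e^{z-z^2}\le1+z$ for $z=-2\kappa\delta_jv$, which satisfies $|z|\le1/4$ and $z^2\le\kappa\delta_j^2/2$.

The $q_t$-average of the right side is one. Conditioning successively, we get

$$\mathbb E\sum_j2^{-j-1}\exp\Big(-\kappa\sum_tE_t(j)\Big)\le1 .$$

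By Jensen's inequality, $-\sum_t\mathbb EE_t(j)\le(j+1)(\log2)/\kappa\le32\sigma^2k$.

Given the inputs and the first $t-1$ labeled indices with their labels, $\pi(t)$ has the same law as any test index. Hence $-\mathbb EE_t(j)=\mathbb E\,\mathcal U(\bar g_t)-\mathbb E\,\mathcal U(g_j)$. By convexity,

$$\mathbb E\,\mathcal U(\widehat f)\le\mathbb E\,\mathcal U(g_j)+64sk .$$

So $\widehat f$ satisfies (10) for every power of two $k$.

*Choice of $k$.* We always have $\mathcal U(\widehat f)\le4$. For $s\le1$, taking $k\asymp s^{-1/(p+1)}$ gives $s^{p/(p+1)}$.

Finally, take the smallest power of two with $k\ge\max\{2r,(sn\Delta^2)^{-1/(2p+1)}\}$. Then

$$\frac{k^{-2p}}{n\Delta^2}\le sk,\qquad\frac{k^{-p}}{n\Delta}\le\sqrt{\frac{sk}n}\le sk .$$

By Theorem 3.1, the loss is $\lesssim sk$. This is the third entry of $\Psi_p$, up to a constant. □

### B.6 Strictly Positive Definite Kernels

**Proof of Remark 3.6.** The instances for $p=1$ fit in the unit ball of $\mathbb R^{r+n}$. On the product of this ball with $[0,1]$, define

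$$K\big((z,t),(z',t')\big)=\tfrac12\langle z,z'\rangle+\tfrac\Delta2e^{-\|z-z'\|_2^2}L(t,t'),\qquad L(t,t')=\sum_{j\ge1}2^{-j}\cos(\pi jt)\cos(\pi jt').$$

This kernel is continuous, and its diagonal is at most one.

A finitely supported signed measure that annihilates all nonconstant cosines is a multiple of Lebesgue measure, and hence zero. So $L$ is strictly positive definite. Its tensor product with the Gaussian kernel is then strictly positive definite, and so is $K$.

Take each earlier instance with gap $3\Delta$ and noise level $\sqrt2\sigma$. Append an independent uniform coordinate $t$, and divide the labels by $\sqrt2$. The new target has norm at most one.

Since $\int_0^1L(t,t')\,dt'=0$, the integral operator of $K$ is an orthogonal direct sum of two operators. The first is half the original operator. The second has trace at most $\Delta/2$. Thus the top-$r$ eigenspace is unchanged, and the new gap is at least $\Delta$.

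The appended coordinates are independent of everything else, so they act only as extra randomness for the learner. The lower bounds transfer with the loss halved. □
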